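# Hamiltonian sparsity testing is exponentially easier than learning under local depolarizing noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an $n$-qubit Hamiltonian $H$ with $\|H\|\le L$ when every use of its time evolution is preceded and followed by depolarizing noise on each qubit. For any known constant noise rates below one, we test whether $H$ has at most $M$ Pauli terms or is $\epsilon$-far from this in normalized Frobenius norm, using $\mathrm{poly}(n,M,L/\epsilon)$ queries and classical time. The tester needs only product states and single-qubit measurements, and assumes nothing about locality. In contrast, if both noise rates are positive, learning even a one-term Hamiltonian takes $2^{\Omega(n)}$ queries in the worst case, whatever control is applied between queries. For unknown correlated Pauli noise whose eigenvalues decay at most exponentially with weight, we obtain a polynomial-time tester with a logarithmic-factor gap in the sparsity. The main tool is a population recovery algorithm that verifies its own sparsity assumption.

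## 1 Introduction

Efficient methods for identifying a many-body Hamiltonian rely on assumptions about its structure. One of the weakest useful assumptions is that the Hamiltonian is *$M$-sparse*: it is a combination of at most $M$ Pauli operators, which may be unknown and may act on any number of qubits. Following the Heisenberg-limited algorithm of [2] for local interactions, several works have shown how to learn sparse Hamiltonians from their dynamics [1, 3–6].

The assumption itself can be checked by *sparsity testing* [7–9]. Sinha and Tong [1] obtain a tester by adapting the classical reduction from testing to learning [10]. They learn a sparse hypothesis $\hat H$ and then use Bell sampling to check that $H-\hat H$ is small.

The guarantees of these testers assume accurate state preparation and measurement, and robustness to errors in these steps is posed as an open question in [8]. The sparse learner of [5] tolerates a constant total error in diamond norm. For independent errors, this means a rate of $\mathcal O(1/n)$ per qubit. Other robust structure learners insert gates during the evolution [11]. If each qubit instead has a constant error rate, a typical Bell sample is wrong in $\Theta(n)$ positions, and a weight-$n$ Pauli expectation is exponentially attenuated.

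In this work, every query to the evolution is surrounded by such noise, as in the noisy oracle models of [12, 13]. We prove three main results for constant noise rates below one.

- **Testing is polynomial.** If the depolarizing rates are known, sparsity can be tested with $\mathrm{poly}(n,M,L/\epsilon)$ queries and time (Theorem 4). When $H$ is sparse, the same data give the absolute values of all its coefficients (Theorem 2). No ancillas, entangling gates or interleaved controls are needed.
- **Learning is exponential.** If there is noise on both sides of each query, the sign of a weight-$k$ term costs $2^{\Theta(k)}$ queries, up to polynomial factors (Theorem 3). The lower bound allows noiseless computation between queries and time reversal. Both steps of the reduction in [1] thus become exponentially hard, although the problem it solves does not.
- **The noise need not be known or independent.** Suppose it is any fixed Pauli channel whose eigenvalues decay at most exponentially with weight. We can then distinguish, in polynomial time, $M$-sparse Hamiltonians from those far from $\mathcal O(M\log(2nML/\epsilon))$-sparse (Theorem 5). The degree of this polynomial has the optimal order of growth as the noise becomes strong (Theorem 6).

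Undoing noise on samples from a distribution over strings is known as *population recovery* [16]. It was applied to Pauli channels by Flammia and O'Donnell [14], and to Pauli channels with preparation and measurement errors by O'Donnell and Sharma [15]. For arbitrary distributions under bit-flip noise, inverse-polynomial accuracy requires $\exp(\widetilde\Theta(n^{1/3}))$ samples [19, 20]. For distributions *promised* to be sparse, De, Saks and Tang [18] gave a polynomial-time algorithm, improving on [16, 17].

That algorithm does not give a tester, for two reasons. First, it has no guarantee when the promise fails, which is the case a tester must detect. Second, the Bell distribution at time $t$ is only approximately sparse. Its signal has order $t^2$ and its tail has order $t^4$, so an unspecified polynomial loss between accuracy and tolerance is too much.

Theorem 1 resolves both problems. Its algorithm either rejects or returns an estimate that is correct for *any* input distribution, a guarantee of the kind used in testable learning [24]. It also tolerates a tail proportional to the requested accuracy. The new ingredient is Lemma 2, which finds and certifies a small support from marginals of logarithmic order. It combines a halving argument, related to partial identification [16], with bases of moment matrices, which Chen and Moitra [21] used for mixtures of subcubes. Once the support is certified, we estimate the weights by adapting the method of [17, 18].

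Our polynomials have large degree, and we do not claim Heisenberg scaling. The tester's tolerance is only an inverse-polynomial fraction of $\epsilon$. Dissipation during the evolution is not modeled.

**Notations.** We label Pauli operators $\sigma_x$ by strings $x\in\Sigma^n$, where $\Sigma=\mathbb F_2^2$. The weight $|x|$ is the number of nonzero letters, and $\sigma_x\sigma_z=(-1)^{[x,z]}\sigma_z\sigma_x$. We write
$$H=\sum_{x\ne0}\mu_x\sigma_x,\qquad \|H\|_F^2=2^{-n}\mathrm{Tr}[H^2]=\sum_x\mu_x^2 .$$
Throughout, the spectral norm satisfies $\|H\|\le L$, and $0<\epsilon\le L$. The $\|\cdot\|_F$-distance from $H$ to the $M$-sparse Hamiltonians is $\mathrm{dist}_M(H)$. Logarithms written $\log$ have base 2.

Let $U(t)=e^{-iHt}$, let $\mathcal U_t(A)=U(t)AU(t)^\dagger$, and let $\mathcal D_\lambda(A)=\lambda A+(1-\lambda)\mathrm{Tr}[A]I/2$ act on one qubit. A *noisy query* applies
$$\mathcal E_t=\mathcal D_{\lambda_2}^{\otimes n}\circ\mathcal U_t\circ\mathcal D_{\lambda_1}^{\otimes n}$$
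for a classically chosen time $t$. Except in Theorem 5, the parameters $\lambda_1,\lambda_2\in(0,1]$ are known. We put
$$\rho=\lambda_1\lambda_2,\qquad\lambda=\max\{\lambda_1,\lambda_2\}.$$

A *cylinder of order $j$* is a subset of $\Sigma^n$ obtained by fixing $j$ coordinates. Running times count arithmetic operations, and we treat symmetric eigendecomposition as a polynomial-time operation.

## 2 Noisy Bell Sampling Bounds

Write $U(t)=\sum_xU_x\sigma_x$. Without noise, Bell sampling draws from $p_t(x)=|U_x|^2$. We first describe what remains accessible under noise.

Call a known classical channel from $\Sigma$ to a finite alphabet *$B$-readable* if we are given functions $e_a$, for $a\in\Sigma$, such that
$$|e_a(y)|\le B,\qquad \mathbb E[e_a(y)\mid\text{input }x]=\mathbf 1[x=a].$$
A *noisy sample* of a distribution $p$ on $\Sigma^n$ is obtained by drawing $x\sim p$ and sending each letter through the channel independently.

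**Fact 1.** *One noisy query gives a noisy sample of $p_t$ through a $(1/\rho)$-readable channel. This can be done by Bell sampling, or with product states and single-qubit measurements alone.*

*Proof.* The noise inserts random Pauli operators $\sigma_a$ and $\sigma_b$ around $U(t)$. The operator $\sigma_bU(t)\sigma_a$ has a coefficient of modulus $|U_x|$ at $x+a+b$. Hence a Bell outcome is distributed as a string $x\sim p_t$ in which each letter is kept with probability $\rho$ and otherwise replaced by a uniform letter. We can take
$$e_a(y)=\rho^{-1}\left(\mathbf 1[y=a]-\tfrac{1-\rho}4\right).$$

The second experiment is essentially that of [14]. For each qubit $i$, choose a uniform $b_i\in\Sigma\setminus\{0\}$ and prepare a uniformly random eigenstate of $\sigma_{b_i}$. After the query, measure $\sigma_{b_i}$. Let $r_i$ be the product of the prepared and measured eigenvalues. If $z$ agrees with $b$ on a set $J$ and vanishes elsewhere, then
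$$\mathbb E\Big[\prod_{i\in J}r_i\,\Big|\,b\Big]=2^{-n}\mathrm{Tr}[\sigma_z\mathcal E_t(\sigma_z)]=\rho^{|J|}\sum_xp_t(x)(-1)^{[x,z]}.\tag{1}$$
These moments determine the law of $r$ given $b$. It is the law obtained by drawing $x\sim p_t$ and then independent signs $r_i$ with means $\rho(-1)^{[x_i,b_i]}$. For the output letter $(b_i,r_i)$, take
$$e_a(b_i,r_i)=\tfrac14\left(1+3\rho^{-1}r_i(-1)^{[a,b_i]}\right).$$
Its mean is $\frac14\sum_{c\in\Sigma}(-1)^{[x_i+a,c]}=\mathbf 1[x_i=a]$. In both experiments, $|e_a|\le1/\rho$. ∎

At short times, $p_t$ records the magnitudes of the coefficients.

**Fact 2.** *For $t>0$,*
$$\Big(\sum_{x\ne0}\big(\sqrt{p_t(x)}/t-|\mu_x|\big)^2\Big)^{1/2}\le tL^2/2 .$$
*In particular, $p_t$ has mass at most $t^2(\mathrm{dist}_M(H)+tL^2/2)^2$ outside some set of $M+1$ strings.*

*Proof.* Taylor's theorem gives $\|U(t)-I+itH\|_F\le t^2L^2/2$. The first claim follows from Parseval's identity and the reverse triangle inequality. For the second, remove the string $0$ and the $M$ largest terms of $H$, and apply the triangle inequality. ∎

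Signs are visible only through interference between different Pauli components. The next lemma shows that noise suppresses this interference.

**Lemma 1.** *For all $x,x'\in\Sigma^n$, the map $A\mapsto\mathcal D_{\lambda_2}^{\otimes n}\big(\sigma_x\mathcal D_{\lambda_1}^{\otimes n}(A)\sigma_{x'}\big)$ has diamond norm at most $\lambda^{|x+x'|}$.*

*Proof.* Composing with further noise cannot increase the norm, so we may assume $\lambda_1=\lambda_2=\lambda$. The channel $\mathcal D_\lambda$ applies $\sigma_a$ with probability $\pi(a)$, where $\pi(0)=(1+3\lambda)/4$ and $\pi(a)=(1-\lambda)/4$ otherwise.

Put $z=x+x'$. Moving the first error past $\sigma_x$ and $\sigma_{x'}$ turns the map into
$$A\mapsto\sum_{c\in\Sigma^n}\Big(\prod_iw_i(c_i)\Big)\sigma_c\sigma_xA\sigma_{x'}\sigma_c,\qquad w_i(c)=\sum_{a\in\Sigma}\pi(a)\pi(a+c)(-1)^{[a,z_i]}.$$
Its norm is at most $\prod_i\sum_c|w_i(c)|$. If $z_i=0$, the $i$th factor is 1. Otherwise $w_i(0)=\lambda(1+\lambda)/2$, $w_i(z_i)=\lambda(1-\lambda)/2$, and the other two values vanish. The factor is then $\lambda$. ∎

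## 3 Certified Population Recovery

This section is classical. We say that $p$ is *$(M,\alpha)$-concentrated* if some set of at most $M$ strings has mass at least $1-\alpha$.

**Problem 1 (Certified Population Recovery).** Given noisy samples of an arbitrary distribution $p$ on $\Sigma^n$, either reject or output $\hat p$ with $\|\hat p-p\|_1\le\xi$. Rejection is not allowed if $p$ is $(M,\alpha)$-concentrated.

**Theorem 1.** *For every $B$-readable channel, there is a number*
$$K=(2BnM)^{\mathcal O(B^2\log2B)}\ge1$$
*with the following property. For every $\xi\in(0,1]$, Problem 1 with $\alpha=\xi/K$ can be solved with probability at least $1-\delta$, using $(2K/\xi)^{\mathcal O(\log2B)}\log(2/\delta)$ samples and time. The output is supported on at most $(n+1)M$ strings.*

It will be essential that $K$ does not depend on $\xi$.

### 3.1 Certifying the Support

Consider a cylinder, and form a string in it by taking the most likely letter in each free coordinate. Every other string of the cylinder lies in a subcylinder that fixes one more coordinate and has at most half the mass. Repeating this step gives a search tree of logarithmic depth, but with quasipolynomially many nodes.

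We prune the tree by linear algebra. If the indicator of one cylinder is close in $L^2(p)$ to a linear combination of others, then those others cover almost all of its mass. For an $M$-sparse distribution, $L^2(p)$ has dimension at most $M$, so $M$ cylinders per level suffice.

To choose them we use a result of Awerbuch and Kleinberg [22]. Given finitely many vectors spanning $\mathbb R^M$, one can select $M$ of them in polynomial time so that every given vector is a linear combination of the selected ones with coefficients in $[-2,2]$. Such a selection is called a *2-approximate barycentric spanner*.

> **Algorithm 1: Support Certification**
>
> **Input:** $M$, $\alpha\in(0,1/2]$, and access to estimates $\tilde p(C)$ for cylinders $C$, with $\tilde p(\varnothing)=0$.
>
> Set $D=\lceil\log(1/\alpha)\rceil$, $\mathcal C_0=\{\Sigma^n\}$ and $S=\varnothing$. For $j=0,\dots,D-1$:
>
> 1. For each $C\in\mathcal C_j$, define its *center* $m(C)\in C$ by choosing, in each free coordinate $i$, a letter $a$ that maximizes $\tilde p(C\cap\{x_i=a\})$. Add $m(C)$ to $S$.
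> 2. Let $\mathcal A$ be the set of all *children* $C\cap\{x_i=a\}$, where $C\in\mathcal C_j$, the coordinate $i$ is free in $C$, and $a\ne m(C)_i$.
> 3. If $|\mathcal A|\le M$, set $\mathcal C_{j+1}=\mathcal A$ and go to the next $j$.
> 4. Form the symmetric matrix $\tilde G=(\tilde p(C\cap C'))_{C,C'\in\mathcal A}$. Reject if its $(M+1)$th largest eigenvalue exceeds $6nM\alpha$.
> 5. Let $\Psi$ have the top $M$ orthonormal eigenvectors of $\tilde G$ as its columns. Let $\mathcal C_{j+1}\subseteq\mathcal A$ index a 2-approximate barycentric spanner of the rows of $\Psi$.
>
> **Output:** $S$.

**Lemma 2.** *Algorithm 1 runs in time $\mathrm{poly}(n,M,D)$ and requests only cylinders of order at most $2D$. Let $p$ be any distribution, and suppose $|\tilde p(C)-p(C)|\le\alpha$ for every requested $C$.*

1. *If $p$ is $(M,\alpha)$-concentrated, the algorithm does not reject.*
2. *Whenever it does not reject,*
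$$|S|\le M\min\{D,n+1\},\qquad p(\Sigma^n\setminus S)\le138(nM)^3\alpha .$$

*Proof.* Each $\mathcal C_j$ contains at most $M$ cylinders, all of order $j$, and is empty for $j>n$. This gives the claims about time, order and $|S|$. It also shows that $|\mathcal A|\le3nM$.

Fix a level at which step 4 is reached. Let $G=(p(C\cap C'))_{C,C'\in\mathcal A}$, so that $\|G-\tilde G\|\le3nM\alpha$. With $\chi(x)=(\mathbf 1_C(x))_{C\in\mathcal A}$, we have
$$G=\sum_xp(x)\chi(x)\chi(x)^{\mathsf T}.$$
If $p$ is $(M,\alpha)$-concentrated, then $G$ is a matrix of rank at most $M$ plus a positive semidefinite matrix of trace at most $3nM\alpha$. By Weyl's inequality, the $(M+1)$th eigenvalue of $\tilde G$ is at most $6nM\alpha$. This proves part 1.

Now let $p$ be arbitrary, and suppose the algorithm does not reject. We first bound the mass lost by pruning. For a discarded child $C\in\mathcal A\setminus\mathcal C_{j+1}$, write its row of $\Psi$ as a combination of the retained rows, with coefficients $c_{C'}\in[-2,2]$. Let $v$ have entry 1 at $C$, entry $-c_{C'}$ at each $C'\in\mathcal C_{j+1}$, and zeros elsewhere.

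Then $\Psi^{\mathsf T}v=0$ and $\|v\|^2\le5M$. Since $v$ is orthogonal to the top $M$ eigenvectors of $\tilde G$,
$$\mathbb E_{x\sim p}\Big(\mathbf 1_C(x)-\sum_{C'\in\mathcal C_{j+1}}c_{C'}\mathbf 1_{C'}(x)\Big)^2=v^{\mathsf T}Gv\le(6+3)nM\alpha\cdot5M .$$
The squared expression equals 1 at every point of $C$ that lies in no retained cylinder. Those points therefore have mass at most $45nM^2\alpha$. Summing over the children, one level loses mass at most $135n^2M^3\alpha$. At most $n$ levels have children.

Next we bound the mass at the last level. For a child $C'=C\cap\{x_i=a\}$, the choice of center gives
$$p(C')\le p(C\cap\{x_i=m(C)_i\})+2\alpha .$$
The two cylinders here are disjoint subsets of $C$, so $p(C')\le p(C)/2+\alpha$. By induction, every cylinder in $\mathcal C_j$ has mass at most $2^{-j}+2\alpha$. Hence $\mathcal C_D$ covers mass at most $3M\alpha$.

Finally, each point of a cylinder is either its center or belongs to one of its children. A string outside $S$ must therefore be lost by pruning at some level, or be covered by $\mathcal C_D$. The total mass of such strings is at most $135n^3M^3\alpha+3M\alpha$. ∎

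### 3.2 Estimating the Weights

For a known support, we follow the scheme of Lovett and Zhang [17] and De, Saks and Tang [18]. A statistical test suppresses distant strings, and a polynomial suppresses nearby ones. We give a full proof because we need general readable channels and a uniformly bounded estimator.

**Lemma 3.** *Let $S\subseteq\Sigma^n$ be a known set of at most $R$ strings, and let $s\in S$. For some $K_0=(2BR)^{\mathcal O(B^2\log2B)}\ge1$, there is a randomized function $h_s$ of one noisy sample with $|h_s|\le K_0$, computable in time $\mathcal O(nK_0)$. Its mean $f_s(x)$ on input string $x$ satisfies*
$$f_s(s)\ge\tfrac12,\qquad |f_s(x)|\le\tfrac1{4R}\quad\text{for all }x\in S\setminus\{s\}.$$

*Proof.* Set
$$\kappa=\frac1{8B^2},\qquad\ell=\ln\frac{32R^2}\kappa,\qquad d=\Big\lceil\frac{2\ell}\kappa\Big\rceil,\qquad r=\frac{48\ell}{\kappa^2}.$$
Note that $2\ell\le\kappa d\le3\ell$. Let $\Delta(x)=\{i:x_i\ne s_i\}$ and $k_x=|\Delta(x)|$.

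*The test.* The statistic $Z_x(y)=\sum_{i\in\Delta(x)}e_{s_i}(y_i)$ has mean $k_x$ on input $s$ and mean 0 on input $x$. By Hoeffding's inequality, comparing it with $k_x/2$ distinguishes these inputs with error at most $e^{-\kappa k_x}$.

Let $E$ be the event that $Z_x(y)>k_x/2$ for every $x\in S$ with $\kappa k_x\ge\ln(2R)$. Then
$$\Pr[E\mid s]\ge\tfrac12,\qquad\Pr[E\mid x]\le2Re^{-\kappa k_x}\quad(x\in S).\tag{2}$$
The first inequality is a union bound. The second is trivial when $\kappa k_x<\ln(2R)$.

*The polynomial.* Let $\mathcal F$ be the set of cylinders $\{z:z_J=x_J\}$ with $x\in S$, $k_x\le r$, $J\subseteq\Delta(x)$ and $|J|\le d$. Using the coefficients $c_j$ of Lemma A.1, define
$$u=\sum_{C\in\mathcal F}c_{\mathrm{order}(C)}\mathbf 1_C .$$
Every cylinder in $\mathcal F$ fixes its coordinates to letters different from those of $s$. The members containing a string $x$ thus correspond to distinct subsets of $\Delta(x)$. If $x\in S$ and $k_x\le r$, every subset of size at most $d$ occurs.

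It follows that $u(s)=1$. For $x\in S\setminus\{s\}$, Lemma A.1 gives
$$|u(x)|\le\begin{cases}(4/\kappa)e^{-\ell}e^{\kappa k_x/2},&k_x\le r,\\ e^{2\sqrt{3\ell k_x}}\le e^{\kappa k_x/2},&k_x>r.\end{cases}$$
Define $f_s(x)=u(x)\Pr[E\mid x]$. By (2), $f_s(s)\ge1/2$. In the first case above, $|f_s(x)|\le(8R/\kappa)e^{-\ell}=1/(4R)$. In the second, $|f_s(x)|\le2Re^{-\kappa r/2}\le2Re^{-\ell}\le1/(4R)$.

*The estimator.* Fix $C=\{z:z_J=a_J\}\in\mathcal F$. Given a noisy sample $y$, form $y'$ by replacing its coordinates in $J$ with freshly simulated channel outputs on input $a_J$. Put
$$h_C(y)=\mathbf 1_E(y')\prod_{i\in J}e_{a_i}(y_i).$$
Given the input $x$, the indicator and the product are independent. The product has mean $\mathbf 1_C(x)$, and when $x\in C$ the indicator has mean $\Pr[E\mid x]$. Therefore $h_s=\sum_Cc_{\mathrm{order}(C)}h_C$ has mean $f_s(x)$.

Lemma A.1 gives $|h_s|\le B^dRe^{2\sqrt{3\ell r}}=B^dRe^{24\ell/\kappa}$. There are at most $R(er/d)^d\le R(24e/\kappa)^d$ terms, and each takes time $\mathcal O(nR)$. Since $d=\mathcal O(B^2\log2BR)$, both bounds have the stated form. ∎

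*Proof of Theorem 1.* Let $R=(n+1)M$, take $K_0$ from Lemma 3, and set
$$K=3450RK_0(nM)^3,\qquad\alpha=\xi/K,\qquad\beta=138(nM)^3\alpha=\frac{\xi}{25RK_0}.$$

For a cylinder $\{x_J=a_J\}$, the product $\prod_{i\in J}e_{a_i}(y_i)$ is an unbiased estimator of its mass, bounded by $B^{|J|}$. There are at most $(5n)^{2D}$ cylinders of order at most $2D$. By Hoeffding's inequality,
$$\mathcal O\big(B^{4D}\alpha^{-2}(D\log5n+\log(2/\delta))\big)$$
samples make all their empirical estimates $\alpha$-accurate with probability $1-\delta/2$. Here $B^{4D}\le(2/\alpha)^{4\log B}$.

Run Algorithm 1, computing only the estimates it requests, and reject if it does. By Lemma 2, an $(M,\alpha)$-concentrated distribution is not rejected. If there is no rejection, we obtain $S$ with $|S|\le R$ and $p(\Sigma^n\setminus S)\le\beta$.

Let $p_S$ be the restriction of $p$ to $S$. Put $F=(f_s(x))_{s,x\in S}$ and $g_s=\mathbb E_{x\sim p}f_s(x)$. Since $|f_s|\le K_0$ everywhere, $\|g-Fp_S\|_\infty\le K_0\beta$.

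Estimate $g$ from fresh samples and $F$ by simulating the channel, with error at most $K_0\beta$ in every entry. This takes $\mathcal O(\beta^{-2}\log(2R/\delta))$ trials per entry and succeeds with probability $1-\delta/2$. The estimates satisfy $\|\hat g-\hat Fp_S\|_\infty\le3K_0\beta$.

In each row of $F$, the diagonal entry exceeds the sum of the absolute values of the others by at least $1/4$. As $RK_0\beta\le1/25$, the margin for $\hat F$ is at least $1/8$. Hence $\|\hat F^{-1}\|_{\infty\to\infty}\le8$. The vector $\hat p=\hat F^{-1}\hat g$, extended by zero, satisfies
$$\|\hat p-p\|_1\le24RK_0\beta+\beta\le\xi .$$
All sample counts and running times are within the stated bound. ∎

## 4 Sparse Hamiltonian Learning

We first learn the magnitudes of the coefficients, without trusting that $H$ is sparse. In this section and the next, $K$ is the number in Theorem 1 for sparsity $M+1$ and $B=1/\rho$. We write
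$$N=\Big(\frac{2nML}{\rho\epsilon}\Big)^{\mathcal O(\rho^{-2}\log^2(2/\rho))}\log\frac2\delta,\tag{3}$$
which is polynomial for every fixed $\rho>0$.

**Problem 2 (Certified Magnitude Learning).** Given noisy queries to $H$, either reject or output a vector $\hat m$ such that $\sum_{x\ne0}(\hat m_x-|\mu_x|)^2\le\epsilon^2$. Rejection is not allowed if $\mathrm{dist}_M(H)\le\epsilon/(4\sqrt K)$.

**Theorem 2.** *Problem 2 can be solved with probability at least $1-\delta$ using $N$ noisy queries and classical time, with $N$ as in (3). The queries are nonadaptive, have a common duration $t\le1/L$, and use only product states and single-qubit measurements. The output has at most $(n+1)(M+1)$ nonzero entries.*

*Proof.* Set
$$t=\frac{\epsilon}{2\sqrt KL^2},\qquad\xi=\frac{t^2\epsilon^2}4 .$$
Apply Theorem 1 to the noisy samples of $p_t$ supplied by Fact 1. If $\mathrm{dist}_M(H)\le\epsilon/(4\sqrt K)$, Fact 2 bounds the mass outside $M+1$ strings by
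$$t^2\Big(\frac\epsilon{4\sqrt K}+\frac\epsilon{4\sqrt K}\Big)^2=\frac\xi K .$$
The algorithm therefore does not reject.

For any $H$, if it returns $\hat p$, put $\hat m_x=\sqrt{\max\{\hat p(x),0\}}/t$ for $x\neq0$. We have $(\sqrt a-\sqrt b)^2\le|a-b|$ for $a,b\ge0$. Together with Fact 2, this bounds the $\ell^2$ error by $\sqrt\xi/t+tL^2/2\le3\epsilon/4$. Finally, $K/\xi=16K^2(L/\epsilon)^4$, which gives (3). ∎

The remaining task is to determine the signs. Its cost depends on the weights of the terms.

**Theorem 3.** *Let $1\le k\le n$ and $\epsilon\le L/2$. Consider learning every coefficient, to additive error $\epsilon$, of an $M$-sparse Hamiltonian whose terms have weight at most $k$.*

1. *This can be done with probability $1-\delta$ using $\lambda^{-2k}N$ noisy queries and time, with $N$ of the form (3).*
2. *Even for $M=1$, any learner that succeeds with probability $2/3$ needs at least $\lambda^{-k}/3$ noisy queries and total evolution time at least $\lambda^{-k}/(12\epsilon)$. This allows ancillas, adaptivity, noiseless operations between queries, and negative evolution times.*

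*Proof.* For part 1, apply Theorem 2. Coefficients outside the support of $\hat m$ have magnitude at most $\epsilon$, and we estimate them by zero. We do the same for all strings of weight above $k$.

For each remaining $P=\sigma_x$, choose a single-qubit Pauli $Q$ that anticommutes with $P$. Then $P'=iPQ$ is a signed Pauli operator of weight $|x|$, and $[P',Q]=2iP$. The function
$$g(t)=2^{-n}\mathrm{Tr}[Q\,\mathcal U_t(P')]$$
has $g(0)=0$, $g'(0)=2\mu_x$ and $|g''|\le4L^2$. Thus $g(t)/(2t)$ is within $\epsilon/2$ of $\mu_x$ when $|t|=\epsilon/(2L^2)$.

Prepare a uniformly random state from a product eigenbasis of $P'$, make a query, and measure $Q$. The product of the two eigenvalues has mean $\lambda_1^{|x|}\lambda_2g(t)$. Exchanging the roles of $P'$ and $Q$ gives mean $\lambda_1\lambda_2^{|x|}g(-t)$. The larger prefactor is at least $\rho\lambda^k$. Hence $\mathcal O(\rho^{-2}\lambda^{-2k}(L/\epsilon)^4\log(2nM/\delta))$ repetitions per candidate suffice.

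For part 2, fix a Pauli operator $P$ of weight $k$. A learner distinguishes $H_+=2\epsilon P$ from $H_-=-2\epsilon P$. Their noiseless evolution channels differ by the map
$$A\mapsto-i\sin(4\epsilon t)(PA-AP).$$
By Lemma 1, their noisy queries satisfy
$$\tfrac12\|\mathcal E_t^+-\mathcal E_t^-\|_\diamond\le\lambda^k\min\{1,4\epsilon|t|\}.$$

Replace the queries to $H_+$ by queries to $H_-$ one at a time, starting with the last. The probability of any output changes by at most
$$\lambda^k\,\mathbb E_+\sum_j\min\{1,4\epsilon|t_j|\},$$
where the expectation is over the times chosen on input $H_+$. A successful learner needs this quantity to be at least $1/3$, which proves both bounds. ∎

Taking $k=n$ gives the exponential lower bound whenever $\lambda_1$ and $\lambda_2$ are constants below one. If either side is noiseless, then $\lambda=1$, and part 1 learns terms of any weight in polynomial time. The lower bound uses two known Hamiltonians, so it also applies to checking a given hypothesis $\hat H$.

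## 5 Sparsity Testing

Sparsity does not depend on signs, so a tester can avoid the obstruction in Theorem 3.

### 5.1 Known Depolarizing Noise

**Problem 3 (Noisy Sparsity Testing).** Given noisy queries to a traceless $H$ with $\|H\|\le L$, accept if $H$ is $M$-sparse and reject if $\mathrm{dist}_M(H)\ge\epsilon$.

**Theorem 4.** *Problem 3 can be solved with probability at least $1-\delta$ using $N$ noisy queries and classical time, with $N$ as in (3), and total evolution time at most $N/L$. Only product states and single-qubit measurements are needed. The tester also accepts, with the same probability, whenever $\mathrm{dist}_M(H)\le\epsilon/(12\sqrt K)$.*

*Proof.* Run Theorem 2 with accuracy $\epsilon/3$, and reject if it does. Otherwise, let $\hat d$ be the $\ell^2$ norm of $\hat m$ after deleting its $M$ largest entries. Accept exactly when $\hat d\le\epsilon/2$.

Distance to the $M$-sparse vectors is 1-Lipschitz and unchanged by sign flips. Hence $|\hat d-\mathrm{dist}_M(H)|\le\epsilon/3$ whenever there is an output. If $\mathrm{dist}_M(H)\le\epsilon/(12\sqrt K)$, there is an output and $\hat d\le5\epsilon/12$. If $\mathrm{dist}_M(H)\ge\epsilon$, either the subroutine rejects or $\hat d\ge2\epsilon/3$. ∎

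The complete procedure is as follows.

> **Algorithm 2: Noisy Sparsity Testing**
>
> 1. Set $t=\epsilon/(6\sqrt KL^2)$ and $\alpha=t^2\epsilon^2/(36K)$.
> 2. Collect $N$ noisy samples of $p_t$ using either experiment in Fact 1.
> 3. Use half of them to run Algorithm 1 with sparsity $M+1$. If it rejects, return NOT SPARSE.
> 4. Use the other half to compute $\hat p$ as in the proof of Theorem 1.
> 5. Set $\hat m_x=\sqrt{\max\{\hat p(x),0\}}/t$ for $x\ne0$, and delete the $M$ largest entries.
> 6. Return SPARSE if the remaining vector has norm at most $\epsilon/2$, and NOT SPARSE otherwise.

The same proof tests any class of $M$-sparse Hamiltonians that is closed under changing the signs of individual coefficients. One replaces $\hat d$ by the distance from $\hat m$ to that class. Examples include sparse Hamiltonians with commuting terms or with bounded interaction degree. The query bound is unchanged, although computing the distance may take longer.

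### 5.2 Unknown Correlated Noise

Algorithm 1 uses only marginals of logarithmic order. These can be calibrated directly from the data.

**Theorem 5.** *Suppose a query applies $\mathcal N_2\circ\mathcal U_t\circ\mathcal N_1$ for any chosen $t\ge0$, where $\mathcal N_1,\mathcal N_2$ are fixed unknown $n$-qubit Pauli channels. Write $\mathcal N_2\mathcal N_1(\sigma_z)=\nu(z)\sigma_z$, and assume $|\nu(z)|\ge\rho^{|z|}$ for a known $\rho\in(0,1]$.*

*For some $M'=\mathcal O(M\log(2nML/\epsilon))$, one can distinguish $\mathrm{dist}_M(H)=0$ from $\mathrm{dist}_{M'}(H)\ge\epsilon$ with probability $1-\delta$. The algorithm uses product states, single-qubit measurements, and*
$$(2nML/\epsilon)^{\mathcal O(\log(2/\rho))}\log(2/\delta)$$
*queries and time.*

*Proof.* Set $K_1=138n^3(M+1)^3$, $t=\epsilon/(2\sqrt{K_1}L^2)$ and $\alpha=t^4L^4/4$. Then $D=\lceil\log(1/\alpha)\rceil=\mathcal O(\log(2nML/\epsilon))$.

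As in (1), preparing and measuring in a product eigenbasis of $\sigma_z$ gives a random sign with mean
$$\gamma_t(z)=\nu(z)\sum_xp_t(x)(-1)^{[x,z]}.$$
In particular, $\gamma_0(z)=\nu(z)$. Fourier inversion gives
$$p_t(x_J=a_J)=4^{-|J|}\sum_{z\text{ supported in }J}(-1)^{[a,z]}\frac{\gamma_t(z)}{\gamma_0(z)} .$$
For $|J|\le2D$, estimating each numerator and denominator to accuracy $\alpha\rho^{2D}/4$ determines each ratio to accuracy $\alpha$. The cylinder mass is then also $\alpha$-accurate.

Run Algorithm 1 with sparsity $M+1$, estimating each newly requested cylinder in this way. Each request involves at most $4^{2D}$ ratios. Hoeffding's inequality and a union bound give the stated cost.

If $H$ is $M$-sparse, Fact 2 shows that $p_t$ is $(M+1,\alpha)$-concentrated, so there is no rejection. Conversely, any returned set has $|S|\le M':=(M+1)D$ and $p_t(\Sigma^n\setminus S)\le K_1\alpha$. Fact 2 then gives
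$$\mathrm{dist}_{M'}(H)\le\frac{\sqrt{K_1\alpha}}t+\frac{tL^2}2\le\frac\epsilon2 .$$
We accept exactly when Algorithm 1 does not reject. ∎

### 5.3 Dependence on the Noise Strength

The degree of the polynomial must grow with the noise, even with the gap allowed in Theorem 5.

**Theorem 6.** *Let $m$ be a sufficiently large even integer, and set $n=3m$, $M=2^m$ and $L=2$. Under known depolarizing noise, distinguishing $\mathrm{dist}_M(H)=0$ from $\mathrm{dist}_{M^2/2}(H)\ge1/2$ with probability $2/3$ requires at least*
$$\tfrac16M^{0.15\log(1/\lambda)-3}$$
*noisy queries. This holds for all algorithms allowed in part 2 of Theorem 3.*

*Proof.* There are at most $2^{0.29n}$ binary strings of weight at most $n/20$. For a random $m$-dimensional subspace $V\subseteq\mathbb F_2^n$, each nonzero string lies in $V\cup V^\perp$ with probability at most $2\cdot2^{-n/3}$. We can therefore choose $V$ so that both $V$ and $V^\perp$ have minimum distance above $n/20$.

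For $W\in\{V,V^\perp\}$ with basis $g_1,\dots,g_{2j}$, define
$$H_W=\prod_{i=1}^j\tfrac12\big(I+Z^{g_{2i-1}}+Z^{g_{2i}}-Z^{g_{2i-1}+g_{2i}}\big).$$
This is a Hermitian unitary with coefficient $\pm|W|^{-1/2}$ on each $Z^g$, $g\in W$. Removing its identity component leaves the evolution channel unchanged and gives norm at most 2. After this removal, $H_V$ is $M$-sparse. The Hamiltonian $H_{V^\perp}$ has $M^2-1$ terms of magnitude $1/M$, so it is $1/2$-far from $M^2/2$-sparse.

Expand $\mathcal U_t(A)=\sum_{x,x'}U_x\overline{U_{x'}}\sigma_xA\sigma_{x'}$, where $U(t)=\cos(t)I-i\sin(t)H_W$. We have $(\sum_x|U_x|)^2\le2^n$. By Lemma 1, the terms with $x\ne x'$ contribute at most $2^n\lambda^{n/20}$ to the noisy query in diamond norm.

The terms with $x=x'$ form a Pauli channel. Its error is drawn from $\cos^2(t)\delta_0+\sin^2(t)\mathrm{Unif}(W)$, after which each letter is kept with probability $\rho$ and otherwise randomized. Because $W^\perp$ has distance above $n/20$, any set of at most $n/20$ bits of a uniform element of $W$ is uniform. The two error distributions can thus differ only when more than $n/20$ letters are kept. This has probability at most $2^n\rho^{n/20}\le2^n\lambda^{n/20}$.

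For every $t$, half the diamond distance between the two noisy queries is therefore at most
$$2\cdot2^n\lambda^{n/20}=2M^{3-0.15\log(1/\lambda)}.$$
The replacement argument from Theorem 3 completes the proof. ∎

When $\lambda_1=\lambda_2$, we have $\rho=\lambda^2$. The exponent in Theorem 5 is thus optimal up to a constant factor as $\rho\to0$. For testing without a gap in the sparsity, our bounds place the exponent between $\Omega(\log(1/\rho))$ and $\mathcal O(\rho^{-2}\log^2(2/\rho))$. We leave its true order open.

## Appendix A: Truncated Inclusion–Exclusion Bound

The polynomial in Lemma 3 comes from stopping inclusion–exclusion at a binomially distributed order. This smoothing goes back to Efron and Thisted's estimator for unseen species; see [23].

**Lemma A.1.** *Let $0<\kappa\le1$, let $d\ge1$ be an integer, and let $X\sim\mathrm{Bin}(d,1-e^{-\kappa})$. Put $c_j=(-1)^j\Pr[X\ge j]$. Then $c_0=1$, and for every integer $k\ge1$,*
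$$\Big|\sum_{j=0}^dc_j\binom kj\Big|\le\frac4\kappa e^{\kappa(k-d)/2},\qquad\sum_{j=0}^d|c_j|\binom kj\le e^{2\sqrt{\kappa dk}}.$$

*Proof.* Let $\theta=e^{-\kappa}$ and $\phi(k)=\sum_jc_j\binom kj$. The formula for a partial alternating binomial sum gives
$$\phi(k)=\mathbb E\Big[(-1)^X\binom{k-1}X\Big].$$
For $|z|<1$, it follows that
$$\sum_{k\ge1}\phi(k)z^{k-1}=\frac1{1-z}\,\mathbb E\Big(\frac{-z}{1-z}\Big)^X=\frac{(\theta-z)^d}{(1-z)^{d+1}} .$$
On the circle $|z|=\sqrt\theta$, we have $\theta-z=z(\bar z-1)$, so $|\theta-z|=\sqrt\theta\,|1-z|$. Cauchy's estimate yields
$$|\phi(k)|\le\frac{\theta^{(d-k+1)/2}}{1-\sqrt\theta}.$$
Since $1-e^{-\kappa/2}\ge\kappa/4$, the first bound follows.

For the second, a union bound gives $|c_j|\le\binom dj(1-\theta)^j\le(\kappa d)^j/j!$. Therefore
$$\sum_j|c_j|\binom kj\le\sum_{j\ge0}\frac{(\kappa dk)^j}{(j!)^2}\le\Big(\sum_{j\ge0}\frac{(\kappa dk)^{j/2}}{j!}\Big)^2=e^{2\sqrt{\kappa dk}}.\qquad∎$$
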